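\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\renewcommand{\P}{\mathrm P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bc}{\mathbf c}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\M}{\mathcal M}
\newcommand{\BB}{\mathbb B}
\newcommand{\OP}{\mathcal O_{\P}(1)}
\newcommand{\vol}{\mathrm{vol}}

\title{Sample sizes and Bayesian information criteria\\ for cluster point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
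The exact log marginal likelihood of an inhomogeneous Neyman--Scott or bounded shot-noise Cox process is determined up to an error that is bounded in probability, under infill, increasing domain and mixed asymptotics. A clustered pattern of $N$ points in a window $W$ has no single sample size. A parameter that first enters the factorial cumulant of order $j$ has sample size $|W|^{j-1}/N^{j-2}$. This is $N$ for regression coefficients, $|W|$ for parameters of the pair correlation function, and $|W|^2/N$ for third-order parameters. For singular models, the learning coefficient is replaced by a piecewise linear function of the logarithms of these numbers. We compute the penalty explicitly for superpositions of Thomas processes, and show that Bayes factors recover both the covariates and the number of clustering scales when the window grows. Finally, a composite likelihood is shown to reproduce the exact log Bayes factors up to a bounded error.
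\end{abstract}

\section{Introduction}

Choosing a model for a clustered point pattern involves two decisions: which covariates enter the intensity, and which mechanism produces the remaining aggregation. A Bayesian compares marginal likelihoods, and the Bayesian information criterion (BIC) of \citet{schwarz} approximates this comparison by charging each parameter the logarithm of the sample size. A point pattern is a single observation, so its sample size has to be derived. \citet{ccw} did this for Poisson processes, in a framework where both an exposure $\theta_n$ and the window $W_n$ may grow, and obtained the number $N$ of points. For cluster processes they keep the Poisson likelihood as a composite likelihood and, following \citet{gaosong}, multiply $\log N$ by effective degrees of freedom. That criterion concerns the intensity only, and it leaves open how the marginal likelihood of a cluster process behaves.

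The likelihood of a cluster process is a sum over all partitions of the pattern. It can be handled by Markov chain Monte Carlo \citep{mw,gt,km}, but asymptotic theory has mostly been developed for estimating functions \citep{w07,wg,gjw}. In addition, natural comparisons, such as one scale of clustering against a superposition of several \citep{tanaka,florakis}, involve singular models, for which the Laplace approximation fails. The theory of \citet{watanabe} covers singular models for independent observations, with one sample size; see also \citet{lin} and \citet{drton}.

In this paper we expand the exact marginal likelihood of a cluster process in the asymptotic framework of \citet{ccw}. For a regular, correctly specified model $\M$ with $p_l$ regression coefficients and maximized log-likelihood $\hat\ell_n$, the result is
\begin{equation}\label{eq:bic}
-2\log p_n(\bX_n\mid\M)=-2\hat\ell_n+p_l\log N+\sum_{j\ge2}q_j\log^+\frac{|W_n|^{j-1}}{N^{j-2}}+\OP ,
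\end{equation}
where $q_j$ counts the parameters that are first identified by the cumulant of order $j$, and $\log^+=\max(\log,0)$. Thus both $N$ and $|W_n|$, two of the candidates compared by \citet{ccw}, are sample sizes, for different parameters. The higher sample sizes decrease when more points fall in the same window. We also obtain the expansion for singular analytic models, and evaluate it for superposed Thomas processes. To our knowledge no such expansion was available for cluster processes, even for a fixed exposure. The clustering is not required to be weak.

Several ingredients have precedents. Criteria with two sample sizes are known for mixed models \citep{delattre}. Information graded by moment order occurs in orbit recovery at high noise \citep{fan}. That lost group labels can leave only bounded information is known for broken samples \citep{baihsing,jiao} and permutation mixtures \citep{han}. We control the likelihood ratio by the method of \citet{ih}, combined with tests and prior mass bounds as in \citet{gv}, and the use of resolution of singularities is due to Watanabe. The main step here is Lemma~\ref{lem:inc}. It represents any perturbation of the cluster mechanism by multiple integrals over the clusters of size one, and gives moment bounds for the exact score that are uniform in the exposure and the window.

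Section~\ref{sec:model} describes the models. Section~\ref{sec:lik} gives the asymptotic framework and a uniform bound for the likelihood ratio. Section~\ref{sec:bic} derives the BIC for regular models, singular models and superposed Thomas processes. A composite likelihood version follows in Section~\ref{sec:comp}, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in Appendices~\ref{app:inc}--\ref{app:comp}.

\section{Model selection for cluster point processes}\label{sec:model}

A point process $\bX_n$ is observed in $W_n\subset\R^d$ with a known exposure $\theta_n$, and $N$ is its number of points. Given covariates $\bz(u)=\{1,z_1(u),\dots,z_p(u)\}^\top$, let $\rho(u;\bb)=\exp\{\bb^\top\bz(u)\}$, where $\bb$ lies in a closed ball $B\subset\R^{p+1}$ centred at the origin.

Fix a bounded integrable function $K\ge0$ on $\R^d$ with $\int K>0$. A clustering mechanism consists of a background level $b\ge0$, a jointly measurable family of functions $0\le a_t\le K$, and a $\sigma$-finite measure $Q(\mathrm dt)$, normalized by $b+\iint a_t(u)\dd u\,Q(\mathrm dt)=1$. We let $\bX_n$ be the shot-noise Cox process \citep{moller} on $W_n$ driven by
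\[
\rho(u;\bb)\Big\{\theta_nb+\sum_{(y,t)\in\Phi_n}a_t(u-y)\Big\},
\]
where $\Phi_n$ is a Poisson process with intensity measure $\theta_n\dd y\,Q(\mathrm dt)$, $y\in\R^d$. Put $c_1=1$ and
\[
c_j(u_1,\dots,u_j)=\iint\prod_{i=1}^ja_t(u_i-y)\dd y\,Q(\mathrm dt),\qquad j\ge2 .
\]
These functions are continuous, symmetric and translation invariant. Write $\langle f,h\rangle=\int fh$. For bounded complex $h$ vanishing outside $W_n$,
\begin{equation}\label{eq:pgf}
\EE\prod_{u\in\bX_n}\{1+h(u)\}=\exp\Big\{\theta_n\sum_{j\ge1}\frac{\langle c_j,(h\rho)^{\otimes j}\rangle}{j!}\Big\}.
\end{equation}
So the factorial cumulant density of order $j$ is $\theta_n\rho^{\otimes j}c_j$, the intensity is $\theta_n\rho$, and the pair correlation function is $1+c_2/\theta_n$. The law $\P_\xi$ of $\bX_n$ depends only on $\xi=(\bb,\bc)$, where $\bc=(c_j)_{j\ge2}$. The Poisson process corresponds to $\bc=0$.

Let $K_j(u_1,\dots,u_j)=\int\prod_iK(u_i-y)\dd y$, and let $\|f\|_j$ be the smallest $A$ such that $|f|\le AK_j$ everywhere. We denote by $\BB$ the Banach space of sequences $(f_j)_{j\ge2}$ of continuous symmetric functions with finite norm $\sup_j\|f_j\|_j$. A sequence $\bc$ is \emph{admissible} if it arises from a clustering mechanism and $c_j\le K_j$ for all $j\ge2$. We then also call $\xi=(\bb,\bc)$ admissible, for $\bb\in B$.

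Let $I_l$, $l=1,\dots,2^p$, be the subsets of $\{1,\dots,p\}$, let $p_l=|I_l|+1$, and let $B_l$ consist of the $\bb\in B$ with $\beta_i=0$ for $i\notin I_l\cup\{0\}$. A model combines a set of covariates with a clustering family:
\[
\M=\{(\bb,\bc(\psi)):\bb\in B_l,\ \psi\in\Psi\}.
\]
Here $\Psi\subset\R^q$ is a compact convex polytope with non-empty interior, or a point if $q=0$. The parameter $\psi$ need not be identifiable.

\begin{example}\label{ex:thomas}
Let $\phi(\cdot;\gamma)$ be the $N(0,\gamma^2\mathbf I_d)$ density. The $k$-scale Thomas model $\M_{l,k}$ superposes $k$ independent components. Component $i$ has parent intensity $\theta_nw_i/\alpha_i$, and a parent at $y$ has offspring intensity $\alpha_i\phi(u-y;\gamma_i)\rho(u;\bb)$. The weights $w_i\ge0$ sum to one, and $(\alpha_i,\gamma_i)$ lies in a rectangle $[\alpha_-,\alpha_+]\times[\gamma_-,\gamma_+]\subset(0,\infty)^2$. Thus $q=3k-1$ and $c_j=\sum_iw_i\alpha_i^{j-1}\phi_j(\cdot;\gamma_i)$, where
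\begin{equation}\label{eq:phij}
\phi_j(u_1,\dots,u_j;\gamma)=j^{-d/2}(2\pi\gamma^2)^{-(j-1)d/2}\exp\Big\{-\sum_i\frac{|u_i-\bar u|^2}{2\gamma^2}\Big\}.
\end{equation}
Take $K(u)=C\exp\{-|u|^2/(4\gamma_+^2)\}$ with $C$ large. Then $|\alpha^{j-1}\phi_j(\cdot;\gamma)|\le K_j$ for all $j$ and all complex $(\alpha,\gamma)$ near the rectangle. Hence $\bc(\psi)$ is admissible and, by Cauchy's estimates, analytic as a map into $\BB$. We let $\M_{l,0}$ be the Poisson model.
\end{example}

\section{The likelihood of a cluster point process}\label{sec:lik}

\subsection{The likelihood function}

Let $\mathrm d\bx$ be the measure on finite subsets of $W_n$ that equals $\mathrm du_1\cdots\mathrm du_k/k!$ on sets with $k$ points. The non-empty clusters of $\bX_n$, with background points counted as clusters of size one, form a Poisson process with intensity measure $\theta_n\nu(\bx)\dd\bx$. For $\bx=\{u_1,\dots,u_k\}$,
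\begin{equation}\label{eq:nu}
\nu(\bx)=\prod_{i}\rho(u_i;\bb)\Big\{b1_{k=1}+\iint e^{-\int_{W_n}\rho(u;\bb)a_t(u-y)\dd u}\prod_ia_t(u_i-y)\dd y\,Q(\mathrm dt)\Big\},
\end{equation}
and $\nu(\emptyset)=0$. The density of $\bX_n$ is therefore
\begin{equation}\label{eq:dens}
p_\xi(\bx)=\exp\Big(-\theta_n\int\nu\Big)\sum_{\text{partitions }\mathcal P\text{ of }\bx}\ \prod_{\mathbf y\in\mathcal P}\theta_n\nu(\mathbf y).
\end{equation}
It is positive. Expanding the exponential in \eqref{eq:nu} expresses $\nu$ and $\int\nu$ as absolutely convergent series in the $\rho^{\otimes j}c_j$, so $p_\xi(\bx)$ is continuous in $\xi\in B\times\BB$. We write $\ell_n(\xi)=\log p_\xi(\bX_n)$ and $\hat\ell_n=\max_{\M}\ell_n$. For a prior $\Pi$ on $B_l\times\Psi$, the marginal likelihood is $p_n(\bX_n\mid\M)=\int e^{\ell_n}\dd\Pi$.

\subsection{Framework and asymptotic results}

The following conditions are assumed throughout.
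\begin{enumerate}
\renewcommand{\labelenumi}{[C\arabic{enumi}]}
\item We have $\theta_n\ge1$, $|W_n|\ge1$ and $\tau_n:=\theta_n|W_n|\to\infty$. The $W_n$ are compact and convex, and either their volumes are bounded or their inradii tend to infinity.
\item The function $\bz$ is bounded and measurable, and the smallest eigenvalue of $|W_n|^{-1}\int_{W_n}\bz\bz^\top$ is bounded away from zero.
\item The true law is $\P=\P_{\xi^0}$, where $\xi^0=(\bb^0,\bc^0)$ is admissible and $\bb^0$ is interior to $B$.
\item For $\psi\in\Psi$, $\bc(\psi)$ is admissible, and $\psi\mapsto\bc(\psi)$ extends to a real analytic map from an open neighbourhood of $\Psi$ into $\BB$.
\item The prior $\Pi$ has a Lebesgue density on $B_l\times\Psi$ that is bounded away from zero and infinity.
\end{enumerate}
Condition C1 allows infill, increasing domain, and any relative growth of $\theta_n$ and $|W_n|$. Condition C3 does not require $\xi^0\in\M$. Put $\ell_n^0=\ell_n(\xi^0)$.

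Define the \emph{sample size of order $j$} by
\[
\tau_{j,n}=\theta_n^{2-j}|W_n|,\qquad\text{so that}\quad\tau_n=\tau_{1,n}\ge\tau_{2,n}=|W_n|\ge\tau_{3,n}\ge\cdots,
\]
and define the distance
\[
D_n(\xi,\xi')=\tau_n^{1/2}|\bb-\bb'|+\sup_{j\ge2}\tau_{j,n}^{1/2}\|c_j-c_j'\|_j .
\]
We abbreviate $D_n(\xi)=D_n(\xi,\xi^0)$ and $\delta_n(\psi)=\sup_{j\ge2}\tau_{j,n}^{1/2}\|c_j(\psi)-c_j^0\|_j$. Below, $C$ and $\eta$ are positive constants that may change from line to line. They, and the constants implied by $\lesssim$ and $\asymp$, do not depend on $n$ or on the running parameters. The next result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
(i) There is an $\eta>0$ such that
\[
\sup_{\xi\in\M}\{\ell_n(\xi)-\ell_n^0+\eta D_n(\xi)^2\}\le\OP .
\]
(ii) If the $\xi_n$ are admissible and $D_n(\xi_n)$ is bounded, then $\P_{\xi_n}$ and $\P$ are mutually contiguous. In particular $\ell_n(\xi_n)-\ell_n^0=\OP$.

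\noindent(iii) For every $R>0$,
\[
\log\Pi(D_n\le R)-\OP\le\log p_n(\bX_n\mid\M)-\ell_n^0\le\log\int e^{-\eta D_n^2}\dd\Pi+\OP .
\]
\end{theorem}

The sizes $\tau_{j,n}$ have a simple interpretation. A product of $j$ centred counts in a unit cell fluctuates at order $\theta_n^{j/2}$, while their cumulant has order $\theta_n$. Averaging over $|W_n|$ cells gives a squared signal-to-noise ratio of $\tau_{j,n}$. The theorem says that the exact likelihood attains these orders and does not improve on them.

We call $\M$ \emph{correct to order $r$}, $1\le r\le\infty$, if $\bb^0\in B_l$ and some $\psi\in\Psi$ satisfies $c_j(\psi)=c_j^0$ for all $2\le j\le r$. If $\M$ is not correct to order $j<\infty$, compactness gives $D_n^2\gtrsim\tau_{j,n}$ on $\M$. Theorem~\ref{thm:main} then yields
\begin{equation}\label{eq:wrong}
\begin{split}
\hat\ell_n-\ell_n^0&\le-\eta\tau_{j,n}+\OP,\\
\log p_n(\bX_n\mid\M)-\ell_n^0&\le-\eta\tau_{j,n}-\tfrac12p_l\log\tau_n+\OP .
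\end{split}
\end{equation}
If instead $\inf_\M D_n$ is bounded, then $\hat\ell_n=\ell_n^0+\OP$. This applies to every expansion in the next section. The difference of two penalties is therefore twice a log Bayes factor, up to $\OP$.

\section{Bayesian information criterion}\label{sec:bic}

\subsection{BIC for regular models}

We call $\M$ \emph{regular} if there is a neighbourhood of $\Psi$ on which, for every $j\ge2$, the derivative of $\psi\mapsto\{c_2(\psi),\dots,c_j(\psi)\}$ has constant rank $R_j$. Put $R_1=0$ and $q_j=R_j-R_{j-1}$. The next two theorems are proved in Appendix~\ref{app:bic}.

\begin{theorem}\label{thm:reg}
Suppose that $\M$ is regular, $\bb^0\in B_l$, and $\bc^0=\bc(\psi^0)$ for an interior point $\psi^0$ of $\Psi$. Then \eqref{eq:bic} holds.
\end{theorem}

For the ordinary Thomas model, $q_2=2$ and the penalty is $p_l\log N+2\log|W_n|$. Suppose instead that only an unknown fraction $w\in[w_-,1]$, $w_->0$, of the points is clustered, the rest being Poisson. Then $c_j=w\alpha^{j-1}\phi_j(\cdot;\gamma)$. The pair correlation function determines $w\alpha$ and $\gamma$, so $q_2=2$, $q_3=1$, and the penalty gains the term $\log^+(|W_n|^2/N)$. A change of length unit affects only the remainder.

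Each superfluous covariate costs $\log N+\OP$, whatever the strength of the clustering. The composite BIC of \citet{ccw} charges it $\log N$ times the increase in effective degrees of freedom. Unless that increase tends to one, the composite BIC differs from the exact Bayesian criterion at order $\log N$.

\subsection{BIC for singular models}

We say that $(\theta_n,W_n)$ has \emph{depth} $r\in\{1,2,\dots,\infty\}$ if $\tau_{j,n}/\log(1+|W_n|)\to\infty$ for every finite $j\le r$ and, when $r<\infty$, $\tau_{r+1,n}$ is bounded. Infill has depth $1$ and a fixed exposure has depth $\infty$. If $\theta_n\asymp|W_n|^s$ with $s>0$, the depth is the largest integer strictly below $2+1/s$.

\begin{theorem}\label{thm:sing}
Suppose that $(\theta_n,W_n)$ has depth $r$.

\noindent(i) If $\M$ is correct to order $r$, then
\begin{equation}\label{eq:sing}
-2\log p_n(\bX_n\mid\M)=-2\hat\ell_n+p_l\log N-2\log\int_\Psi e^{-\delta_n(\psi)^2}\dd\psi+\OP .
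\end{equation}
Moreover,
\begin{equation}\label{eq:Lambda}
-2\log\int_\Psi e^{-\delta_n^2}\dd\psi=\Lambda_r(\log\tau_{2,n},\dots,\log\tau_{r\wedge J,n})+\mathcal O\{\log\log(3+|W_n|)\}.
\end{equation}
The integer $J$ and the functions $\Lambda_r$ depend only on the clustering family and on $\bc^0$. Each $\Lambda_r$ is continuous, non-decreasing, positively homogeneous and piecewise linear with rational coefficients, and $\Lambda_1=0$.

\noindent(ii) Combine finitely many clustering families with all $2^p$ sets of covariates, and give each model a fixed positive prior probability. If some model is correct to order $r$, then the posterior concentrates, in probability, on the models that are correct to order $r$ and contain exactly the covariates with $\beta^0_i\ne0$.
\end{theorem}

For a fixed exposure, all $\log\tau_{j,n}$ equal $\log|W_n|+\mathcal O(1)$, and $\Lambda_\infty(1,\dots,1)/2$ plays the part of Watanabe's learning coefficient for the clustering family. In general one coefficient is not enough, as the next result shows.

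\subsection{BIC for superposed Thomas processes}

Consider Example~\ref{ex:thomas}. Let the true process have $k_0\ge1$ components with positive weights $w_g^0$, distinct scales $\gamma_g^0$, and $(\alpha_g^0,\gamma_g^0)$ interior to the rectangle. Put $L=\log^+(|W_n|^2/N)$. The following results, proved in Appendix~\ref{app:thomas}, need no depth condition.

\begin{theorem}\label{thm:thomas}
If $\bb^0\in B_l$ and $k\ge k_0$, then
\begin{align*}
-2\log p_n(\bX_n\mid\M_{l,k})={}&-2\hat\ell_n+p_l\log N+\frac{3k_0+k}2\log|W_n|+\frac{k_0+k-2}2\,L\\
&-2(k-k_0)\log(1+L)+\OP .
\end{align*}
\end{theorem}

Taking $k=k_0$ suggests a criterion that does not involve the unknown $k_0$:
\[
\mathrm{BIC}_{l,k}=-2\hat\ell_n+p_l\log N+2k\log|W_n|+(k-1)^+L .
\]

\begin{corollary}\label{cor:cons}
Give fixed positive prior probabilities to the models $\M_{l,k}$, $1\le l\le2^p$, $0\le k\le k_{\max}$, where $k_{\max}\ge k_0$. Let $I_{l_0}=\{i\ge1:\beta_i^0\ne0\}$.

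\noindent(i) If $|W_n|\to\infty$, the posterior probability of $\M_{l_0,k_0}$ tends to one in probability, and $(l_0,k_0)$ minimizes $\mathrm{BIC}_{l,k}$ with probability tending to one.

\noindent(ii) If $|W_n|$ is bounded, the posterior probability of $l_0$ still tends to one. The log Bayes factors between the $\M_{l_0,k}$ are $\OP$, and no procedure selects the number of scales consistently.
\end{corollary}

\section{Composite likelihood BIC}\label{sec:comp}

The sum over partitions in \eqref{eq:dens} can be avoided. Let $\mathcal H$ be the set of continuous, compactly supported functions $h:\R^d\to[0,1]$. Take a finite set $H\subset\mathcal H$ and a grid $\mathcal S=\{s_0,2s_0,\dots,(J-1)s_0\}$. Let $W_n^-$ be $W_n$ eroded by a centred ball containing the supports of all $h\in H$, and let $\rho_-=\inf_{u,\bb\in B}\rho(u;\bb)$. For $h\in H$ and $s\in\mathcal S$ put
\begin{align*}
\zeta=\zeta(s)&=\rho_-\sqrt{\theta_n}\,\big[\exp\{\mathrm is/(\rho_-\sqrt{\theta_n})\}-1\big],\\
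\hat\Gamma_{h,s}(\bb)&=\frac{\exp(-\sqrt{\theta_n}\,\zeta\int h)}{|W_n^-|}\int_{W_n^-}\prod_{u\in\bX_n}\Big\{1+\frac{\zeta h(u-y)}{\sqrt{\theta_n}\,\rho(u;\bb)}\Big\}\dd y,\\
\Gamma_{h,s}(\bc)&=\exp\Big\{\sum_{j\ge2}\theta_n^{1-j/2}\,\zeta^j\,\frac{\langle c_j,h^{\otimes j}\rangle}{j!}\Big\}.
\end{align*}
Collect these in complex vectors $\hat\Gamma(\bb)$ and $\Gamma(\bc)$. By \eqref{eq:pgf}, $\hat\Gamma(\bb)$ has mean $\Gamma(\bc)$ under $\P_{(\bb,\bc)}$. Let $\ell_n^P(\bb)=\sum_{u\in\bX_n}\bb^\top\bz(u)-\theta_n\int_{W_n}\rho(u;\bb)\dd u$ be the Poisson log-likelihood, let $\hat\bb$ maximize it over $B$, and define
\[
\ell_n^c(\bb,\psi)=\ell_n^P(\bb)-|W_n|\,\big|\hat\Gamma(\hat\bb)-\Gamma\{\bc(\psi)\}\big|^2 .
\]
The last term is omitted when $|W_n|$ is bounded. The next result is proved in Appendix~\ref{app:comp}.

\begin{proposition}\label{prop:comp}
For any finite list of clustering families one can choose $H$, $J$ and $s_0$, not depending on $\xi^0$, such that the following holds whenever $\bc^0$ belongs to one of the families. The bounds \eqref{eq:wrong}, Theorems~\ref{thm:reg}--\ref{thm:thomas} and Corollary~\ref{cor:cons} remain valid for these families with $\ell_n$ replaced by $\ell_n^c$ and $\ell_n^0$ by $\ell_n^P(\bb^0)$. For any two models covered by the expansions, the exact and composite log Bayes factors differ by $\OP$.
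\end{proposition}

\section{Discussion}\label{sec:disc}

The number of points remains the sample size for covariate selection in a cluster process. The choice of the clustering mechanism is governed by the window and, beyond second order, by the ratios $|W_n|^{j-1}/N^{j-2}$. In particular, when $N$ is at least of order $|W_n|^2$, Bayes factors treat any model with the right intensity and pair correlation function as correct.

The remainders are shown to be bounded in probability, and their limits are not identified. They depend on $K$ and may be large when clusters are large. The assumptions exclude unbounded shots, log-Gaussian Cox processes, and non-analytic parameters such as the radius of a Mat\'ern cluster process. Theorem~\ref{thm:sing} omits transitional regimes in which some $\tau_{j,n}$ diverges no faster than $\log|W_n|$; there Theorem~\ref{thm:main} still gives two-sided bounds. The functions in Proposition~\ref{prop:comp} come from an existence argument, and their choice in finite samples remains to be studied.

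\appendix

\section{Increments of the likelihood}\label{app:inc}

In the appendices we drop $n$ from $\theta_n,W_n,\bX_n,\tau_n,\tau_{j,n}$.

\begin{lemma}\label{lem:inc}
(i) For every even $m\ge2$ and all admissible $\xi,\xi'$,
\[
\|p_\xi^{1/m}-p_{\xi'}^{1/m}\|_{L^m(\mathrm d\bx)}\le C_mD_n(\xi,\xi').
\]
(ii) If $\xi_n,\xi'_n$ are admissible and $D_n(\xi_n,\xi_n')$ is bounded, then $\P_{\xi_n}$ and $\P_{\xi_n'}$ are mutually contiguous.
\end{lemma}

We use two facts about the multiple Wiener--It\^o integrals $I_j$ of a Poisson process $\mathbf Y$ with finite intensity measure $\mu$ \citep[(2.3), (2.4) and Theorem~3.1]{lpst}. Let $\nabla_uf(\bx)=f(\bx\cup\{u\})-f(\bx)$, with iterates $\nabla^j_u$ for $u=(u_1,\dots,u_j)$. For bounded $f$ and bounded symmetric kernels $g_j$ of $j$ variables,
\begin{align}
\EE\{I_j(g_j)f(\mathbf Y)\}&=\int g_j(u)\,\EE\nabla_u^jf(\mathbf Y)\,\mu^j(\mathrm du),\label{eq:dual}\\
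\EE\prod_{i=1}^mI_{j_i}(g_{j_i})&=\sum_\sigma\int(g_{j_1}\otimes\dots\otimes g_{j_m})_\sigma\dd\mu^{|\sigma|}.\label{eq:diag}
\end{align}
Here $\sigma$ runs over the partitions of the $j_1+\dots+j_m$ variables into blocks of size at least two, each containing at most one variable of each kernel. Variables in the same block are set equal.

\begin{proof}[Proof of Lemma~\ref{lem:inc}]
\emph{Step 1: the score.} Let $\nu,\nu'$ be given by \eqref{eq:nu} for $\xi,\xi'$. For $t\in[0,1]$ put $\nu_t=(1-t)\nu+t\nu'$. Let $\bX_t$ be the union of a Poisson process of clusters with intensity $\theta\nu_t$, with law $\P_t$ and density $p_t$ as in \eqref{eq:dens}. Then $p_t(\bx)$ is positive and smooth in $t$. By \eqref{eq:nu} and the normalization of $b$ and $Q$,
\[
\nu_t(\{u\})\ge v:=\rho_-\exp\Big(-\sup_{u,\bb}\rho\int K\Big)>0 .
\]
Hence $\bX_t$ is the union of a Poisson process $\mathbf Y$ of intensity $\theta v$ on $W$ and an independent point process.

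Finite signed measures on configurations form a commutative Banach algebra under superposition. In it, $\P_t$ is the exponential of $\theta\{\nu_t-(\int\nu_t)\delta_\emptyset\}$. So $\P_t$ is differentiable in total variation, and for bounded $f$,
\[
\int f\,\partial_tp_t\dd\bx=\theta\int\EE\{f(\bX_t\cup\bx)-f(\bX_t)\}\,(\nu'-\nu)(\bx)\dd\bx .
\]
The difference in braces is the sum of $\nabla^{|\mathbf y|}_{\mathbf y}f(\bX_t)$ over the non-empty $\mathbf y\subseteq\bx$. The factorial moment density of order $j$ of $\nu$ is $\lambda_j=\rho^{\otimes j}c_j$, and $\int_{W^j}\lambda_j\le C^j|W|$. Since $|\nabla^jf|\le2^j\sup|f|$, Fubini's theorem gives
\[
\int f\,\partial_tp_t\dd\bx=\sum_{j\ge1}\frac\theta{j!}\int_{W^j}\EE\nabla^j_uf(\bX_t)\,(\lambda_j'-\lambda_j)(u)\dd u .
\]
Define, with integrals taken with respect to $\mathbf Y$,
\[
T=\sum_{j\ge1}\frac{I_j(g_j)}{j!},\qquad g_j=\theta(\theta v)^{-j}(\lambda_j'-\lambda_j).
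\]
Step 2 shows that the series converges in $L^m$. Applying \eqref{eq:dual} conditionally on $\bX_t\setminus\mathbf Y$, we get $\int f\partial_tp_t\dd\bx=\EE\{Tf(\bX_t)\}$. Thus $\partial_t\log p_t(\bX_t)=\EE(T\mid\bX_t)$. Jensen's and Minkowski's inequalities now give
\begin{equation}\label{eq:path}
\|p_t^{1/m}-p_s^{1/m}\|_{L^m(\mathrm d\bx)}\le|t-s|\,(\EE T^m)^{1/m}/m .
\end{equation}

\emph{Step 2: moments of $T$.} Put $\epsilon_j=\theta^{1-j/2}(|\bb-\bb'|+\|c_j-c_j'\|_j)$, where the second term is zero for $j=1$. With $D=D_n(\xi,\xi')$ and a constant $A$,
\[
\epsilon_j\le D|W|^{-1/2},\qquad|g_j|\le\epsilon_j(A\theta^{-1/2})^jK_j .
\]
For $S\subseteq\{1,\dots,m\}$ with $|S|\ge2$, let $k_S$ be the number of blocks of $\sigma$ in \eqref{eq:diag} that involve exactly the kernels in $S$. Then $j_i=\sum_{S\ni i}k_S$, and there are $\prod_ij_i!/\prod_Sk_S!$ partitions with a given $(k_S)$. Write the $i$th factor $K_{j_i}$ as an integral over $y_i\in\R^d$, and put
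\[
\chi_S(y)=vA^{|S|}\theta^{1-|S|/2}\int_W\prod_{i\in S}K(u-y_i)\dd u .
\]
Then \eqref{eq:diag} bounds the $m$th moment of any partial sum of $T$ by
\begin{equation}\label{eq:sum}
\sum_{(k_S):\ \text{all }j_i\ge1}\ \prod_{i=1}^m\epsilon_{j_i}\int\prod_S\frac{\chi_S(y)^{k_S}}{k_S!}\dd y
\le\frac{D^m}{|W|^{m/2}}\sum_{\mathcal G}\int\prod_{S\in\mathcal G}(e^{\chi_S(y)}-1)\dd y ,
\end{equation}
where $\mathcal G$ runs over the families of such sets $S$ that cover $\{1,\dots,m\}$.

Since $\theta\ge1$, we have $\chi_S\le C_m$ and $e^{\chi_S}-1\le C_m\chi_S$. The last integral factorizes over the connected components of $\mathcal G$. Within a component, list the sets so that each meets the union of its predecessors. From the last set to the first, integrate $\chi_S$ over the variables that first appear in $S$. Every set except the first contains an earlier variable $y_i$, so it contributes at most $C_m\int K(u-y_i)\dd u\le C_m$. The first contributes at most $C_m|W|$. There are at most $m/2$ components, so \eqref{eq:sum} is at most $C_mD^m$.

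The $m$th moments of the tails of $T$ are bounded by tails of the convergent sum in \eqref{eq:sum}. So the series converges in $L^m$, and $\EE T^m\le C_mD^m$. With \eqref{eq:path} this proves (i).

\emph{Step 3: contiguity.} Let $D$ be bounded. We claim that, with $C_0$ independent of $m$,
\begin{equation}\label{eq:limsup}
\limsup_n(\EE T^m)^{1/m}\le C_0m\qquad\text{for all even }m .
\end{equation}
If $|W|\to\infty$, only families with $m/2$ components contribute to the limit in \eqref{eq:sum}. These are the pairings of $\{1,\dots,m\}$. There are at most $m^{m/2}$ of them, and each integral is at most $(C|W|)^{m/2}$.

If $|W|$ is bounded, then $\theta\to\infty$. Terms with some $j_i\ge3$, or with a block of size at least three, carry an extra factor $\theta^{-1/2}$ in $\epsilon_{j_i}$ or $\chi_S$, and their sum tends to zero. There remain at most $2^m$ choices of $(j_i)$ and at most $(2m)^m$ pairings $\sigma$ for each. Each integral is at most $C^m$, because $|g_j|\le C\theta^{-j/2}$ for $j=1,2$ and $\mu(W)\le C\theta$. This proves \eqref{eq:limsup}.

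Suppose $\P_s(E_n)\to0$ and $|t-s|\le1/(2C_0)$. By \eqref{eq:path} and \eqref{eq:limsup}, $\limsup\P_t(E_n)\le2^{-m}$ for every even $m$, so $\P_t(E_n)\to0$. Finitely many such steps lead from either endpoint of $[0,1]$ to the other, which proves (ii).
\end{proof}

\section{Monomial charts}\label{app:chart}

We use Hironaka's resolution theorem in the following local form; see \citet{atiyah} or \citet[Theorem~2.2 and Corollary~2.3]{lin}. Let finitely many real analytic functions, none identically zero, be given near $\psi'\in\R^q$. Then there is a proper surjective analytic map $G$ from a $q$-dimensional analytic manifold to a neighbourhood of $\psi'$, which is a diffeomorphism outside closed null sets and has the following property. Every point of the manifold is the origin of coordinates in which $\det G'$, and each given function composed with $G$, is a monomial times a non-vanishing analytic function.

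\begin{lemma}\label{lem:chart}
Let $F=(F_j)_{j\ge2}$ be a real analytic map from a neighbourhood of $\Psi$ into $\BB$. There are an integer $J\ge2$, a finite set $H\subset\mathcal H$, and finitely many continuous maps $G:[0,1]^q\to\Psi$, called charts, whose images cover $\Psi$, such that the following hold uniformly in $j\ge2$.

\noindent(a) On $\Psi$, $\|F_j\|_j\lesssim\max\{|\langle F_i,h^{\otimes i}\rangle|:h\in H,\ 2\le i\le j\wedge J\}$.

\noindent(b) For each chart there are functions $\pi_j$, each either zero or a monomial $x^{\mu_j}$, with $\pi_j=\pi_J$ for $j>J$, and a Lipschitz map $e:[0,1]^q\to\BB$, such that
\[
F_j\circ G=\pi_je_j,\qquad\max_{2\le i\le j}\|F_i\circ G\|_i\asymp\pi_j .
\]
(c) Each chart has a multi-index $\omega$ such that $\int_\Psi f\dd\psi\asymp\sum_G\int_{[0,1]^q}f\{G(x)\}x^\omega\dd x$ for all measurable $f\ge0$.
\end{lemma}

\begin{proof}
The functionals $\langle\cdot,h^{\otimes j}\rangle$, $h\in\mathcal H$, satisfy
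\begin{equation}\label{eq:func}
|\langle f,h^{\otimes j}\rangle|\le\|f\|_j\,\Big(\int h\Big)\Big(\int K\Big)^j,
\end{equation}
and by polarization they separate continuous symmetric functions. This settles the case $q=0$. Otherwise fix $\psi'\in\Psi$. Let $\mathcal I_j$ be the ideal of analytic germs at $\psi'$ generated by the $f_{i,h}=\langle F_i,h^{\otimes i}\rangle$ with $2\le i\le j$ and $h\in\mathcal H$. The ring of germs is Noetherian. So $\mathcal I_j=\mathcal I_J$ for some $J$ and all $j\ge J$, and there is a finite $H$ such that each $\mathcal I_j$ is generated by the $f_{i,h}$ with $i\le j\wedge J$ and $h\in H$. Let $\Sigma_j$ be the sum of the squares of these generators.

Apply the resolution theorem to the non-zero $\Sigma_j$ and to the affine functions defining $\Psi$. Take coordinates centred at a point of $G^{-1}(\psi')$. As $\Sigma_j\ge0$, we have $\Sigma_j\circ G\asymp\pi_j^2$ for a monomial $\pi_j$; put $\pi_j=0$ if $\Sigma_j=0$. Rescale the coordinates so that all these representations hold on $[-1,1]^q$ and the Taylor series of $F\circ G$ converges absolutely in $\BB$ at radius two.

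For any $h\in\mathcal H$ and $j\ge2$ we have $f_{j,h}\in\mathcal I_j$, so $|f_{j,h}\circ G|\le C_{j,h}|\pi_j|$ near the origin. Every term of the Taylor series of $f_{j,h}\circ G$ is therefore divisible by $\pi_j$. Since the functionals separate points, the same is true for $F_j\circ G$. Termwise division gives $F_j\circ G=\pi_je_j$, with $e_j=0$ if $\pi_j=0$. There are only finitely many distinct $\pi_j$, so the $e_j$ are bounded and Lipschitz on $[-1,1]^q$, uniformly in $j$. Hence
\[
\max_{i\le j}\|F_i\circ G\|_i\lesssim\max_{i\le j}|\pi_i|\asymp|\pi_j|\asymp(\Sigma_j\circ G)^{1/2}\lesssim\max_{i\le j}\|F_i\circ G\|_i .
\]

By properness, finitely many such open cubes cover the preimage of a neighbourhood of $\psi'$. Finitely many such neighbourhoods cover $\Psi$. Take the union of the sets $H$ and the largest $J$. The functions defining $\Psi$ have constant signs on each open orthant of each cube. Keep the orthants that are mapped into $\Psi$, and identify their closures with $[0,1]^q$. The change of variables formula gives (c). The union of the images is compact and has full measure in $\Psi$, so it equals $\Psi$. The last display gives (a) and (b).
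\end{proof}

Unless stated otherwise we take $F(\psi)=\bc(\psi)-\bc^0$. Since $\tau_j$ is non-increasing in $j$, part (b) gives, in each chart,
\begin{equation}\label{eq:deltachart}
\delta_n\{G(x)\}\asymp\max_{2\le j\le J}\tau_j^{1/2}\pi_j(x).
\end{equation}
For $R\ge1$, consider the map
\[
(\bb,x)\mapsto\big(\tau^{1/2}(\bb-\bb^0),\ \{\tau_j^{1/2}\pi_j(x)\}_{2\le j\le J},\ Rx\big)\in\R^\kappa,\qquad\kappa=p+q+J .
\]
It sends $\{D_n\le R\}$ into a ball of radius $CR$. Also
\[
\|F_j\{G(x)\}-F_j\{G(x')\}\|_j\lesssim|\pi_j(x)-\pi_j(x')|+\pi_j(x)|x-x'| .
\]
So on $\{D_n\le R\}$, the distance $D_n(\xi,\xi')$ is at most a constant times the Euclidean distance between the images. Consequently, for $0<\epsilon\le1$,
\begin{equation}\label{eq:entropy}
\text{every subset of }\{\xi\in\M:D_n(\xi)\le R\}\text{ has an $\epsilon$-net of size at most }C(R/\epsilon)^\kappa .
\end{equation}

\section{Construction of tests}\label{app:test}

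\begin{lemma}\label{lem:test}
There are vector statistics $Z_n=\OP$ and an $\eta>0$ such that, for every $A>0$ and all large $n$,
\[
\P_\xi(|Z_n|\le A)\le C_A\exp\{-\eta D_n(\xi)^2\},\qquad\xi\in\M .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: concentration.} Let $f$ be real with $|\nabla_uf|\le C\tau^{-1/2}$. We show that, for admissible $\xi$,
\begin{equation}\label{eq:conc}
\P_\xi\{|f(\bX)-\EE_\xi f(\bX)|\ge t\}\le2\exp\{-\eta\min(t^2,t\tau^{1/2})\}.
\end{equation}
Write $\bX$ as the union of $\lceil\tau\rceil$ independent processes with exposure $\theta/\lceil\tau\rceil$. Their sizes $N_i$ satisfy $\EE_\xi e^{2N_i}\le C$ by \eqref{eq:pgf}. Revealing them in turn gives martingale differences with $|\Delta_i|\le C\tau^{-1/2}(N_i+\EE_\xi N_i)$. Using $e^x\le1+x+x^2e^{|x|}/2$, the conditional mean of $e^{s\Delta_i}$ is at most $\exp(Cs^2/\tau)$ for $|s|\le\eta\tau^{1/2}$. Chernoff's bound gives \eqref{eq:conc}.

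\emph{Step 2: the intensity.} Put $U=\tau^{-1/2}\{\sum_{u\in\bX}\bz(u)-\theta\int_W\bz\rho(\cdot;\bb^0)\}$. Its coordinates satisfy \eqref{eq:conc}, and $\EE U=0$. By C2, $(\bb-\bb^0)^\top\EE_\xi U\gtrsim\tau^{1/2}|\bb-\bb^0|^2$, so
\begin{equation}\label{eq:U}
|\EE_\xi U|\gtrsim\tau^{1/2}|\bb-\bb^0| .
\end{equation}
If $|W|$ is bounded, so is $\delta_n$, and we take $Z_n=U$. Otherwise $|W^-|\ge|W|/2$ for large $n$ by C1, and we take
\[
Z_n=\big(U,\ |W|^{1/2}\{\hat\Gamma(\bb^0)-\Gamma(\bc^0)\}\big),
\]
with $H$ and $J$ from Lemma~\ref{lem:chart} and $s_0$ as in Step 4. Steps 3 and 4 concern this case.

\emph{Step 3: the statistic $\hat\Gamma$.} Each factor of the product in $\hat\Gamma_{h,s}(\bb)$ is a convex combination of $1$ and a complex number of modulus one. Also $0\le-\sqrt\theta\,\mathrm{Re}\,\zeta\le s^2/(2\rho_-)$ and $|\zeta|\le s$. So $\hat\Gamma$ is bounded, and adding a point changes it by at most $C/(\sqrt\theta|W|)$. Hence \eqref{eq:conc} applies to all real and imaginary parts of $Z_n$.

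Under $\P_\xi$, the mean of $\hat\Gamma_{h,s}(\bb^0)$ is given by \eqref{eq:pgf}. It differs from $\Gamma_{h,s}(\bc)$ only in that $h(u-y)$ is multiplied by $\rho(u;\bb)/\rho(u;\bb^0)$ in each term of \eqref{eq:pgf}. This changes the exponent by at most $C\sqrt\theta|\bb-\bb^0|$. Since $\hat\Gamma$ and $\Gamma$ are bounded,
\begin{equation}\label{eq:bias}
|W|^{1/2}|\EE_\xi\hat\Gamma(\bb^0)-\Gamma(\bc)|\lesssim\tau^{1/2}|\bb-\bb^0| .
\end{equation}

\emph{Step 4: choice of $s_0$.} We show that, for small fixed $s_0$,
\begin{equation}\label{eq:bilip}
|W|^{1/2}|\Gamma\{\bc(\psi)\}-\Gamma(\bc^0)|\asymp\delta_n(\psi).
\end{equation}
For small $s_0$ the exponents in $\Gamma$ lie in the unit disc, where $\exp$ is bi-Lipschitz. Their differences are $\sum_{j\ge2}b_{j,h}\zeta(s)^j$, where $b_{j,h}=\theta^{1-j/2}\langle F_j,h^{\otimes j}\rangle/j!$. Put $\epsilon=\delta_n(\psi)|W|^{-1/2}=\sup_j\theta^{1-j/2}\|F_j\|_j$. By \eqref{eq:func}, $|b_{j,h}|\le C^j\epsilon/j!$, which gives the upper bound.

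By Lemma~\ref{lem:chart}(a) and $\theta\ge1$, some $h\in H$ has $\max_{j\le J}|b_{j,h}|\ge\eta\epsilon$. Since $|\zeta(s)-\mathrm is|\le s^2/(2\rho_-)$, the square matrix with entries $\{\zeta(ks_0)/s_0\}^j$, $1\le k<J$, $2\le j\le J$, converges as $s_0\to0$, uniformly in $\theta\ge1$. Its limit has entries $(\mathrm ik)^j$ and is invertible. Therefore
\[
\max_{s\in\mathcal S}\Big|\sum_{j\ge2}b_{j,h}\zeta(s)^j\Big|\ge(\eta s_0^J-Cs_0^{J+1})\,\epsilon ,
\]
with $\eta$ and $C$ independent of small $s_0$. Fixing $s_0$ small enough proves \eqref{eq:bilip}.

\emph{Step 5.} In both cases $\EE Z_n=0$, so $Z_n=\OP$ by \eqref{eq:conc}. By \eqref{eq:U}--\eqref{eq:bilip}, $|\EE_\xi Z_n|\ge\eta D_n(\xi)-C$. If $\eta D_n(\xi)\ge2(A+C)$, then $|Z_n|\le A$ implies $|Z_n-\EE_\xi Z_n|\ge\eta D_n(\xi)/2$. As $D_n(\xi)\lesssim\tau^{1/2}$, the claim follows from \eqref{eq:conc}. For smaller $D_n(\xi)$ it holds by the choice of $C_A$.
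\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
(i) Fix $A>0$. Put $E=\{|Z_n|\le A\}$, $m=2\kappa$ and $Y_\xi=1_Ep_\xi^{1/m}$, and let $\|\cdot\|$ be the norm of $L^m(\mathrm d\bx)$. For an integer $R\ge1$, let $\M_R=\{\xi\in\M:R-1\le D_n(\xi)<R\}$ and $\epsilon=\exp\{-\eta(R-1)^2/m\}$, with $\eta$ from Lemma~\ref{lem:test}. By Lemmas~\ref{lem:test} and~\ref{lem:inc}, on $\M_R$,
\[
\|Y_\xi\|\le C_A\epsilon,\qquad\|Y_\xi-Y_{\xi'}\|\le CD_n(\xi,\xi').
\]
Take a finite subset of $\M_R$. By \eqref{eq:entropy} it has $2^{-i}\epsilon$-nets of size at most $C(2^iR/\epsilon)^\kappa$, $i\ge0$. Link each point of a net to a nearest point of the previous net. The norm of a maximum of $k$ functions is at most $k^{1/m}$ times their largest norm. Hence
\[
\Big\|\max_\xi Y_\xi\Big\|\le C_A(R/\epsilon)^{1/2}\epsilon+C\sum_{i\ge1}(2^iR/\epsilon)^{1/2}2^{-i}\epsilon\le C_A(R\epsilon)^{1/2}.
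\]
By monotone convergence and continuity of $p_\xi$, the same bound holds for the supremum over $\M_R$. Raising it to the power $m$ gives
\[
\EE\Big\{1_E\sup_{\xi\in\M_R}e^{\ell_n(\xi)-\ell_n^0}\Big\}\le C_AR^\kappa e^{-\eta(R-1)^2/2}.
\]
Multiply by $e^{\eta R^2/4}$ and sum over $R$. This shows that $1_E\sup_\M\exp(\ell_n-\ell_n^0+\eta D_n^2/4)$ has bounded expectation. As $Z_n=\OP$, the probability of $E$ is arbitrarily close to one for large $A$. This proves (i), with $\eta/4$.

(ii) This is Lemma~\ref{lem:inc}(ii).

(iii) The upper bound follows from (i). For the lower bound let $\mathcal A_n=\{\xi\in\M:D_n(\xi)\le R\}$ and $\epsilon>0$. There is a $t>0$ such that $\P(p_\xi<tp_{\xi^0})\le\epsilon$ for all $\xi\in\mathcal A_n$ and all large $n$. Otherwise, along a subsequence, there would be $t_n\to0$ and $\xi_n\in\mathcal A_n$ for which $\{p_{\xi_n}<t_np_{\xi^0}\}$ has $\P$-probability above $\epsilon$. Its $\P_{\xi_n}$-probability is at most $t_n$, contradicting (ii).

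By Fubini's theorem and Markov's inequality, with probability at least $1-2\epsilon$ we have $p_\xi\ge tp_{\xi^0}$ on a set of prior mass at least $\Pi(\mathcal A_n)/2$. On this event $p_n(\bX\mid\M)\ge te^{\ell_n^0}\Pi(\mathcal A_n)/2$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:reg} and~\ref{thm:sing}}\label{app:bic}

Suppose that $\bb^0\in B_l$ and that numbers $v_n>0$ satisfy, for large $n$,
\begin{equation}\label{eq:vn}
\vol(\delta_n\le R)\gtrsim v_n\ \text{ for some }R,\qquad\int_\Psi e^{-\eta\delta_n^2}\dd\psi\lesssim v_n\ \text{ for each }\eta>0 .
\end{equation}
Integration over $\bb$ contributes a factor of order $\tau^{-p_l/2}$ to both bounds in Theorem~\ref{thm:main}(iii). Also $\inf_\M D_n\le R$, so $\hat\ell_n=\ell_n^0+\OP$. Finally $\EE N\asymp\tau$ and $\mathrm{Var}\,N\lesssim\tau$, so $\log N=\log\tau+\OP$. Hence
\begin{equation}\label{eq:red}
-2\log p_n(\bX\mid\M)=-2\hat\ell_n+p_l\log N-2\log v_n+\OP .
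\end{equation}
Likewise $\log^+\tau_j=\log^+(|W|^{j-1}/N^{j-2})+\OP$ for each $j$. It remains to find $v_n$.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Near any $\psi'\in\Psi$ choose coordinates $y_1,\dots,y_q$, ranging over a cube, as follows. For $j=2,3,\dots$ in turn, let $y_i$, $R_{j-1}<i\le R_j$, be continuous linear functionals of $(c_2,\dots,c_j)$, keeping the differentials independent at $\psi'$. Then complete to a coordinate system. Let $y_i^0$ be the value of the $i$th functional at $\bc^0$. Then $\delta_n\gtrsim\tau_j^{1/2}|y_i-y_i^0|$ for $i\le R_j$. Finitely many such cubes cover $\Psi$, so the second bound in \eqref{eq:vn} holds with $v_n=\prod_j\min(1,\tau_j^{-1/2})^{q_j}$.

Now take $\psi'=\psi^0$. The kernel of the derivative of $(c_2,\dots,c_j)$ is contained in that of $(y_1,\dots,y_{R_j})$. By constancy of the rank the two kernels are equal. So $c_j$ depends only on $y_1,\dots,y_{R_j}$. Since $\bc$ is Lipschitz, $\|c_j-c_j^0\|_j\lesssim\max_{i\le R_j}|y_i-y_i^0|$ uniformly in $j$. Thus $\delta_n$ is bounded on a box of volume of order $v_n$, which is the first bound in \eqref{eq:vn}.
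\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sing}]
(i) Put $r'=r\wedge J$, with $J$ from Lemma~\ref{lem:chart}. Call a chart good if none of $\pi_2,\dots,\pi_{r'}$ is the constant $1$. A chart whose image contains a point with $F_j=0$ for $2\le j\le r$ is good, so good charts exist. For a good chart put
\[
V_G(t)=\int_{[0,1]^q}1\{\tau_j^{1/2}\pi_j(x)\le t,\ 2\le j\le r'\}\,x^\omega\dd x ,
\]
and let $v_n$ be the sum of the $V_G(1)$. For $t\ge1$ we have $\pi_j(x/t)\le\pi_j(x)/t$, so
\begin{equation}\label{eq:doubling}
V_G(t)\le t^{|\omega|+q}V_G(1).
\end{equation}
At $t=|W|^{1/2}$ the constraints are void, so $v_n\gtrsim|W|^{-C}$.

The $\tau_j$ with $j>r$ are bounded. By \eqref{eq:deltachart}, $\delta_n$ is therefore bounded on the set defining $V_G(1)$. Lemma~\ref{lem:chart}(c) gives the first bound in \eqref{eq:vn}. By \eqref{eq:deltachart} and \eqref{eq:doubling}, the good charts contribute $\mathcal O(v_n)$ to $\int e^{-\eta\delta_n^2}$. On the other charts $\delta_n^2\gtrsim\tau_{r'}$, and $\tau_{r'}/\log(1+|W|)\to\infty$, so they contribute $o(v_n)$. Thus \eqref{eq:vn} holds, $v_n\asymp\int e^{-\delta_n^2}$, and \eqref{eq:red} gives \eqref{eq:sing}.

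Substituting $x_i=e^{-t_i/2}$, we find that $V_G(1)$ is $2^{-q}$ times the integral of $\exp\{-(\omega+\mathbf 1)^\top t/2\}$ over the polyhedron
\[
\{t\in[0,\infty)^q:\ \mu_j^\top t\ge\log\tau_j\ \text{ for }2\le j\le r'\text{ with }\pi_j\ne0\}.
\]
Let $\Lambda_G$ be the minimum of $(\omega+\mathbf 1)^\top t$ on it. The polyhedron contains the translate of $[0,\infty)^q$ by a minimizer, and it lies in $\{t\ge0:(\omega+\mathbf 1)^\top t\ge\Lambda_G\}$. Hence
\[
e^{-\Lambda_G/2}\lesssim V_G(1)\lesssim(1+\Lambda_G)^qe^{-\Lambda_G/2}.
\]
By linear programming duality, $\Lambda_G$ is a maximum of finitely many linear forms in the $\log\tau_j$ with non-negative rational coefficients. In particular $\Lambda_G\lesssim\log|W|$. So \eqref{eq:Lambda} holds with $\Lambda_r$ equal to the minimum of the $\Lambda_G$ over the good charts.

(ii) Some model that is correct to order $r$ has exactly the true covariates, say with $p_{l_0}$ coefficients. By (i), its log marginal likelihood is at least $\ell_n^0-\frac12p_{l_0}\log\tau-C\log|W|-\OP$. A model that is not correct to order $r$ fails at a finite order $j\le r$, by compactness. If it fails at order one, \eqref{eq:wrong} shows that it is negligible in comparison. Otherwise $p_l\ge p_{l_0}$, and it is negligible by \eqref{eq:wrong} and the depth condition. By \eqref{eq:sing}, a correct model with superfluous covariates is negligible compared with the same family without them.
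\end{proof}

\section{Proofs of Theorem~\ref{thm:thomas} and Corollary~\ref{cor:cons}}\label{app:thomas}

\begin{proof}[Proof of Theorem~\ref{thm:thomas}]
\emph{Step 1: the size of $\delta_n$.} The argument is of the strong identifiability type used for mixtures by \citet{chen}. Assign component $i$ to a group $g=g(i)$ for which $\gamma_g^0$ is nearest to $\gamma_i$. Put $\tilde\alpha_i=\alpha_i-\alpha^0_{g(i)}$ and $\tilde\gamma_i=\gamma_i-\gamma^0_{g(i)}$. With sums over the components in group $g$, let
\[
A_{s,g}=\sum w_i\alpha_i^s-w_g^0(\alpha_g^0)^s\quad(s=0,1,2),\qquad T_g=\sum w_i\alpha_i\tilde\gamma_i .
\]
Define
\[
E_2=\sum_g(|A_{1,g}|+|T_g|)+\sum_iw_i\tilde\gamma_i^2,\qquad E_3=E_2+\sum_g|A_{0,g}|+\sum_iw_i\tilde\alpha_i^2 .
\]
We claim that, for any $k\ge1$,
\begin{equation}\label{eq:E}
\|F_2\|_2\asymp E_2,\qquad\sup_j\|F_j\|_j\lesssim E_3\lesssim e:=\|F_2\|_2+\|F_3\|_3 .
\end{equation}
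Taylor expansion of $\phi_2$ in $\gamma$ gives $\|F_2\|_2\lesssim E_2$. Within group $g$,
\begin{equation}\label{eq:lin}
\sum w_i\tilde\alpha_i=A_{1,g}-\alpha_g^0A_{0,g},\qquad\alpha_g^0\sum w_i\tilde\gamma_i=T_g-\sum w_i\tilde\alpha_i\tilde\gamma_i ,
\end{equation}
and both are $\mathcal O(E_3)$. Taylor expansion of the $\BB$-valued map $(\alpha,\gamma)\mapsto\{\alpha^{j-1}\phi_j(\cdot;\gamma)\}_j$ then gives $\sup_j\|F_j\|_j\lesssim E_3$.

For the converse bounds, evaluate \eqref{eq:phij} at points with $\sum|u_i-\bar u|^2/2=0,1,2,\dots$. For $j=2,3$ and $f(\gamma)=\gamma^{-(j-1)d}P(e^{-1/\gamma^2})$ with $P$ a polynomial, this gives
\[
\Big|\sum_iw_i\alpha_i^{j-1}f(\gamma_i)-\sum_gw_g^0(\alpha_g^0)^{j-1}f(\gamma_g^0)\Big|\le C_P\|F_j\|_j .
\]
Take $j=2$ and $P(t)=\prod_g\{t-e^{-1/(\gamma_g^0)^2}\}^2$. Then $f(\gamma_i)\asymp\tilde\gamma_i^2$, so $\sum w_i\tilde\gamma_i^2\lesssim\|F_2\|_2$. By Hermite interpolation we may also arrange that $f(\gamma_i)$ equals $1_{g(i)=g}$, or $\tilde\gamma_i1_{g(i)=g}$, up to $\mathcal O(\tilde\gamma_i^2)$. This gives $E_2\lesssim\|F_2\|_2$ and $|A_{2,g}|\lesssim e$. Within group $g$,
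\[
\sum w_i(\tilde\alpha_i/\alpha_g^0)^2=A_{2,g}/(\alpha_g^0)^2-2A_{1,g}/\alpha_g^0+A_{0,g}=A_{0,g}+\mathcal O(e).
\]
The left sides are non-negative, and $\sum_gA_{0,g}=0$. So every left side, and then every $A_{0,g}$, is $\mathcal O(e)$. This proves \eqref{eq:E}, and hence
\begin{equation}\label{eq:deltaE}
\delta_n\asymp\max(\tau_2^{1/2}E_2,\ \tau_3^{1/2}E_3).
\end{equation}

\emph{Step 2: volumes.} Let $k\ge k_0$ and $\bar E=\sup_\Psi E_3$. We show that, uniformly in $0<\epsilon_2\le\epsilon_3\le1$,
\begin{equation}\label{eq:vol}
\vol(E_2\le\bar E\epsilon_2,\ E_3\le\bar E\epsilon_3)\asymp\epsilon_2^{2k_0}\epsilon_3^{k_0-1}V^{k-k_0},
\end{equation}
where
\[
V=\int_0^1\min\{1,(\epsilon_2/w)^{1/2}\}\min\{1,(\epsilon_3/w)^{1/2}\}\dd w\asymp(\epsilon_2\epsilon_3)^{1/2}\{1+\log(1/\epsilon_3)\}.
\]
For the upper bound we may assume that $\epsilon_2$ is small. The bound on $A_{1,g}$ then forces each group to contain a component whose weight is bounded below. There are finitely many choices of the groups and of these components, so suppose that component $g$ is the one in group $g$. Each of the other $k-k_0$ triples $(w_i,\alpha_i,\gamma_i)$ satisfies $w_i\tilde\gamma_i^2\lesssim\epsilon_2$ and $w_i\tilde\alpha_i^2\lesssim\epsilon_3$, and so lies in a set of volume $\mathcal O(V)$. Fix these triples. The bounds on $A_{0,g}$ confine $w_1,\dots,w_{k_0-1}$ to intervals of length $\mathcal O(\epsilon_3)$, and $w_{k_0}$ is then determined. The bounds on $A_{1,g}$ and $T_g$ successively confine $\alpha_g$ and $\gamma_g$ to intervals of length $\mathcal O(\epsilon_2)$. Fubini's theorem gives the upper bound.

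For the lower bound fix a small $\eta>0$. Put the components $i>k_0$ in group $1$, with
\[
w_i,\ |\tilde\alpha_i|,\ |\tilde\gamma_i|\le\eta,\qquad w_i\tilde\gamma_i^2\le\eta\epsilon_2,\qquad w_i\tilde\alpha_i^2\le\eta\epsilon_3 .
\]
Each such triple ranges over a set of volume at least $\eta^3V$. Put component $g\le k_0$ in group $g$. Choose $w_g$, $g<k_0$, with $|A_{0,g}|\le\eta\epsilon_3$, then all $\alpha_g$ with $|A_{1,g}|\le\eta\epsilon_2$, then all $\gamma_g$ with $|T_g|\le\eta\epsilon_2$. These are intervals with lengths of order $\epsilon_3$, $\epsilon_2$ and $\epsilon_2$.

For $i>k_0$ we have $w_i|\tilde\alpha_i|\le\eta\epsilon_3^{1/2}$ and $w_i|\tilde\gamma_i|\le\eta\epsilon_2^{1/2}$. By \eqref{eq:lin} and the definition of $T_g$, it follows that $|\tilde\alpha_g|\le C\eta\epsilon_3^{1/2}$ and $|\tilde\gamma_g|\le C\eta\epsilon_2^{1/2}$ for $g\le k_0$. For small $\eta$ the point therefore lies in $\Psi$, has the assumed groups, and satisfies $E_2\le\bar E\epsilon_2$ and $E_3\le\bar E\epsilon_3$. This proves \eqref{eq:vol}.

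\emph{Step 3.} Take $\epsilon_j=\min(1,t\tau_j^{-1/2})$ in \eqref{eq:vol}, and let $v_n$ be the right side at $t=1$. For $t\ge1$ the right side is at most $Ct^{3k}v_n$. With \eqref{eq:deltaE} this gives \eqref{eq:vn}. Writing $L'=\log^+\tau_3=L+\OP$, we have
\[
-2\log v_n=2k_0\log|W|+(k_0-1)L'+(k-k_0)\Big\{\frac{\log|W|+L'}2-2\log(1+L')\Big\}+\mathcal O(1).
\]
The theorem follows from \eqref{eq:red}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
(i) A model that omits a true covariate loses $\eta\tau$ by \eqref{eq:wrong}, while all penalties have order $\log\tau$. Suppose now that $\bb^0\in B_l$. If $k<k_0$, the model is not correct to order two. For $k=0$ this is clear, and otherwise some group is empty and \eqref{eq:E} applies. By \eqref{eq:wrong} such a model loses $\eta|W|$, while it saves at most $C\log|W|+\OP$ in penalty.

For the remaining models $\hat\ell_n=\ell_n^0+\OP$. By Theorem~\ref{thm:thomas}, each superfluous covariate costs $\log N$. Each superfluous scale costs at least $\frac12\log|W|-C$, because $L/2-2\log(1+L)$ is bounded below. The corresponding costs in $\mathrm{BIC}_{l,k}$ also diverge.

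(ii) The depth is one, so the statements on the posterior and the Bayes factors follow from Theorem~\ref{thm:sing}. Since $\delta_n$ is bounded, Theorem~\ref{thm:main}(ii) shows that all laws with regression parameter $\bb^0$ are contiguous to $\P$. A procedure that returns $k_0$ with probability tending to one under $\P$ does so under each of them, including those with another number of scales.
\end{proof}

\section{Proof of Proposition~\ref{prop:comp}}\label{app:comp}

\begin{proof}
For each pair of families, including equal ones, apply Lemma~\ref{lem:chart} to $F(\psi,\psi')=\bc(\psi)-\bc'(\psi')$ on $\Psi\times\Psi'$. Take the union of the sets $H$ and the largest $J$. Then Lemma~\ref{lem:chart}(a) holds with one constant for every $\bc^0$ in the list. So Step 4 of Appendix~\ref{app:test} gives one $s_0$ for which \eqref{eq:bilip} holds for all such $\bc^0$.

By C2,
\[
\ell_n^P(\bb^0)-\ell_n^P(\bb)+\tau^{1/2}(\bb-\bb^0)^\top U\asymp\tau|\bb-\bb^0|^2
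\]
on $B$, and $U=\OP$. In particular $\tau^{1/2}|\hat\bb-\bb^0|=\OP$.

Suppose $|W|\to\infty$. The factors in $\hat\Gamma_{h,s}(\bb)$ have modulus at most one, and their Lipschitz constants in $\bb$ are at most $Ch(u-y)/\sqrt\theta$. Hence
\[
|W|^{1/2}|\hat\Gamma(\hat\bb)-\hat\Gamma(\bb^0)|\lesssim\tau^{-1/2}N|\hat\bb-\bb^0|=\OP .
\]
With \eqref{eq:conc} this gives $|W|^{1/2}|\hat\Gamma(\hat\bb)-\Gamma(\bc^0)|=\OP$. Using \eqref{eq:bilip}, we obtain, uniformly on $\M$,
\[
-CD_n^2-\OP\le\ell_n^c-\ell_n^P(\bb^0)\le-\eta D_n^2+\OP .
\]
This also holds for bounded $|W|$, where $\delta_n$ is bounded. It implies the analogues of Theorem~\ref{thm:main}(i), of (iii), and of the last assertion of (ii) for $\xi_n\in\M$. These are the only properties of $\ell_n$ used in deriving \eqref{eq:wrong} and in Appendices~\ref{app:bic} and~\ref{app:thomas}. The exact and composite expansions have the same penalties, which gives the last assertion.
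\end{proof}

\end{document}
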